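# The Round Complexity of Federated Group Distributionally Robust Optimization under Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated algorithms typically show the server only the sum of the clients' messages. We determine how many rounds Federated Group Distributionally Robust Optimization (FGDRO) with smooth nonconvex losses needs in this model, when the dimension and the number of clients are large. We prove three results.

First, finding an $\epsilon$-near stationary point takes $\tilde\Omega(\epsilon^{-8/3})$ rounds under a CVaR constraint. Under KL regularization of strength $\lambda$ it takes $\tilde\Omega(\epsilon^{-2}+\epsilon^{-4/3}(\lambda+\epsilon^2)^{-2/3})$ rounds. These bounds are information-theoretic. They hold for all randomized protocols, with unlimited local computation and with messages polynomially longer than the model.

Second, a new algorithm matches both bounds with model-size messages and $\tilde O(\epsilon^{-5})$ samples per client.

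Third, for the worst-client and KL objectives, the message length at which $O(\epsilon^{-2})$ rounds become attainable for every $\lambda$ is the number of clients, up to factors polynomial in $1/\epsilon$.

## 1 Introduction

A model trained on the average loss of a federation can serve some of its clients badly. FGDRO addresses this by solving

$$\min_{w\in\mathbb R^d}F(w):=\max_{p}\ \sum_{i=1}^N p_i\ell_i(w)-\phi(p),\tag{1}$$

where $p$ ranges over probability vectors and $\ell_i$ is the loss of client $i$. There are two standard choices of $\phi$. The CVaR constraint $p_i\le 1/K$ makes $F$ the average of the $K$ largest losses. The KL penalty $\phi(p)=\lambda\sum_ip_i\log(Np_i)$ gives $F=\lambda\log(\frac1N\sum_ie^{\ell_i/\lambda})$.

Guo and Yang [1] solve both problems without communicating $p$. Their server only averages a few vectors and scalars, so their algorithms are compatible with secure aggregation [2]. Using local steps, they obtain $O(\epsilon^{-4})$ rounds for CVaR and $O(\epsilon^{-3})$ rounds for KL, with constants exponential in $1/\lambda$. The average loss needs only $O(\epsilon^{-2})$ rounds. Can better local updates, adaptive steps or randomization close this gap?

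In general they cannot, and we find the limit. For $G$-Lipschitz, $L$-smooth losses with initial gap $\Delta$, it is

$$R_\star=\frac{L\Delta}{\epsilon^2}\,\kappa_\star,\qquad \kappa_\star=1+\Big(\frac{G\epsilon}{\epsilon^2+L\lambda}\Big)^{2/3},\tag{2}$$

up to logarithmic factors. We set $\lambda=0$ for CVaR and $K=1$ for KL.

**Table 1.** Rounds needed to reach an $\epsilon$-near stationary point when $G=L=\Delta=1$. The first two rows treat $N/K$ and $\lambda$ as constants.

| | CVaR constraint | KL regularization |
|---|---|---|
| DRFA [3] | $O(\epsilon^{-12})$ | $O(\epsilon^{-12})$ |
| Guo and Yang [1] | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ |
| Smoothing with acceleration [6, 7] | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-2}+\epsilon^{-2}\lambda^{-1/2})$ |
| This work (Theorems 4.4 and 5.3) | $\tilde\Theta(\epsilon^{-8/3})$ | $\tilde\Theta(\epsilon^{-2}+\epsilon^{-4/3}(\lambda+\epsilon^2)^{-2/3})$ |

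**For FGDRO with a CVaR constraint**, robustness and aggregation together have a cost that neither has alone. A server that sees every client's loss and gradient needs $O(\epsilon^{-2})$ rounds [6]. A server that sees only sums needs a further factor $\epsilon^{-2/3}$ when $N/K$ is large. The lower bound makes no linear-span or oracle assumption. Each client may know its entire loss function and encode it in any way.

**For FGDRO with KL regularization**, we obtain the optimal dependence on $\lambda$ over its whole range. The smoothness constant $L+G^2/\lambda$ suggests that robustness is free only when $\lambda\gtrsim G^2/L$. The true threshold is $\lambda\approx G\epsilon/L$.

In summary, we give a lower bound for all aggregation protocols, an algorithm that attains it, and the message length at which it stops applying.

## 2 Related Work

**Federated group distributionally robust optimization.** The worst-client objective was proposed in [4] and studied with local updates in [3, 1]. Bai et al. [5] obtain $O(\epsilon^{-8}\log^2N)$ rounds with compression. Shen et al. [8] obtain $O(\epsilon^{-4})$ rounds for federated nonconvex-concave problems. For finite maxima they obtain $O(\epsilon^{-2})$, assuming strict complementarity and bounded iterates and communicating the dual vector.

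**Composite optimization and matrix games.** The prox-linear method needs $O(\epsilon^{-2})$ linearized subproblems, or $\tilde O(\epsilon^{-3})$ first-order steps [6, 7]. The exponent 3 cannot be improved by zero-respecting methods on general nonconvex-concave problems [9]. A sample complexity of order $\epsilon^{-5}$ is known centrally [10, 11].

For convex maxima, the exponent $2/3$ appears in ball acceleration [12, 13] and in the oracle lower bounds of [13, 14]. Karmarkar, O'Carroll and Sidford [15] attain it for matrix games using two-sided matrix-vector products. Our inner solver borrows their ideas of using several proximal centers and amortizing the cost of learning a matrix. Their method works with $N$-dimensional vectors and an $N\times d$ model, whereas ours uses only $d$-dimensional sums.

**Lower bounds.** Distributed lower bounds usually restrict how iterates are formed [16]. Our construction draws on the nonconvex chain of [17], the smooth gating of [18] and the convex chain of [13]. The communication problem behind it combines pointer chasing [19] with sparse set intersection [20]. Assadi, Karpov and Zhang [21] prove round lower bounds for low-dimensional linear programming.

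## 3 Preliminaries

Norms are Euclidean. For CVaR we assume $1\le K<N$. The CVaR objective analyzed in [1] is (1) multiplied by $K/N$. We keep the normalization (1).

**Assumption 3.1.** Each $\ell_i$ is $G$-Lipschitz and $L$-smooth, $|\ell_i(0)|\le C_0$, and $F(0)-\inf F\le\Delta$. Also $\epsilon\le\min\{G,\sqrt{L\Delta}\}$.

The constant $C_0$ enters only through logarithms, and we take $C_0\ge G^2/L+\lambda$. For sample bounds we assume in addition that $\ell_i=\mathbb E_{z\sim\mathcal D_i}\ell(\cdot;z)$, where $\ell(\cdot;z)$ is differentiable and $G$-Lipschitz and $\ell(w;z)$ has variance at most $\sigma^2$. The notation $\tilde O$ hides powers of $\log\Lambda$, where
$$\Lambda=N+d+G/\epsilon+L(\Delta+C_0+\lambda+\sigma)/\epsilon^2.$$

**Definition 3.2.** A point $w$ is *$\epsilon$-near stationary* if some $w'$ satisfies $\|w-w'\|\le\epsilon/L$ and $\mathrm{dist}(0,\partial F(w'))\le\epsilon$.

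**Definition 3.3.** In each round of a *$B$-bit aggregation protocol*, every client sends an element of $\mathbb Z_{2^B}$, and the sum is announced to everyone. A message is an arbitrary function of the client's index, its loss, the earlier sums, and shared and private randomness. The output is a function of the sums and the shared randomness.

At finite precision this model contains all three algorithms of [1], with any number of local steps. It also allows sketching, compression and second-order information.

## 4 A Lower Bound for FGDRO

We hide a long path among decoys and build losses whose approximate stationary points all reveal the end of the path.

**The hidden path.** Let $\kappa\ge2$ be even and $T\ge1$. Put $D=T\kappa$, $k=400D^3B$ and $M=100(D+2)k^2$. Set $v_0=1$ and draw $v_1,\dots,v_{D+1}$ independently and uniformly from $[M]$.

For $1\le j\le D+1$, table $E_j$ consists of $k$ independent uniform pairs (tail, head) in $[M]^2$. One uniformly chosen entry is then overwritten by the *planted* pair $(v_{j-1},v_j)$. Alice holds the even tables and Bob holds the odd tables.

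**Lemma 4.1.** Suppose Alice and Bob exchange simultaneous $B$-bit messages for fewer than $D$ rounds. Then a guess of $v_D$ based on the transcript and shared randomness is correct with probability at most $0.1+1/M$.

Call the tables *clean* if, for every $j$, the heads of $E_j$ and the tails of $E_{j+1}$ are all distinct, apart from the two planted copies of $v_j$. By a union bound this has probability at least $0.98$.

**The landscape.** Let $X$ be a large absolute constant. Put $A=X^2$, $\epsilon_0=1/(100A)$ and $\eta=\kappa^{-3/2}$. Fix unit vectors $u_1,\dots,u_M\in\mathbb R^n$ with $|\langle u_a,u_b\rangle|\le\eta/(4X)$ for $a\ne b$. Random sign vectors show that $n=O(\kappa^3\log M)$ suffices. The variables are $y_i,x_{i,t}\in\mathbb R^n$, for stages $1\le i\le T$ and $0\le t\le\kappa$. We set $y_0=Au_{v_0}$.

*Links* carry the path through a stage. Let $\omega_0=\omega_\kappa=\kappa^{-1/2}$, and $\omega_t=1$ otherwise. Each entry $c=(a,b)$ of $E_{(i-1)\kappa+t}$, with $1\le t\le\kappa$, defines
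$$g_c(x)=\omega_{t-1}\langle u_a,x_{i,t-1}\rangle-\omega_t\langle u_b,x_{i,t}\rangle-\eta .$$

*Latches* reward a completed stage. Let $\psi(0)=0$ and $\psi'(t)=\min\{2t_+,A\}$, and define
$$\Psi_a(y)=\psi\Big(\langle u_a,y\rangle-\sqrt{1+4\|y-\langle u_a,y\rangle u_a\|^2}\Big).$$
The *well* $\{\Psi_a>0\}$ lies within angle $\arctan\frac12$ of $u_a$, so different wells are disjoint. Let $S_{1,i}$ be the set of heads of $E_{i\kappa}$, and $S_{2,i}$ the set of tails of $E_{i\kappa+1}$. For $s=1,2$ put
$$H_s(y)=\sum_{i=1}^T\sum_{a=1}^M\big(\tfrac12-\mathbf 1[a\in S_{s,i}]\big)\Psi_a(y_i).$$
For clean tables, the only well of $y_i$ with a negative coefficient in $H_1+H_2$ is that of $v_{i\kappa}$.

*A selector* drives only the first unfinished stage. Fix a smooth $\upsilon$ that equals $\pi/2$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Put
$$\theta_i=\upsilon(\|y_i\|/A),\qquad \pi_i=\sin^2\theta_i\prod_{j<i}\cos^2\theta_j.$$

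Fix a smooth $\Omega$ with $\Omega(t)=t^2/2$ on $[0,2]$, $0\le\Omega''\le1$, and $\Omega''=0$ on $[3,\infty)$. Put $\Omega_R(v)=R^2\Omega(\|v\|/R)$ and $\mathrm{cl}_R=\nabla\Omega_R$. The map $\mathrm{cl}_R$ is 1-Lipschitz and has norm at most $3R$. The vector $\mathrm{cl}_R(v)$ is a positive multiple of $v$, and equals $v$ whenever $\|\mathrm{cl}_R(v)\|<2R$. Finally, let
$$Q_i=\frac{\langle \mathrm{cl}_A(y_{i-1}),\mathrm{cl}_X(x_{i,0})\rangle+30\langle \mathrm{cl}_X(x_{i,\kappa}),\mathrm{cl}_A(y_i)\rangle}{X},$$
$$Q=\sum_i\pi_iQ_i,\qquad h=\Omega_X(x)+\sum_{i=1}^T\Omega_A(y_i)-Q .$$
The function $h$ does not depend on the tables.

**Lemma 4.2.** There is an absolute constant $C_1$, independent of $X$, with $\|\nabla_yQ\|\le C_1-1$. For fixed $X$, the functions $h,H_1,H_2$ vanish at the origin and are $O(1)$-smooth and $O(\sqrt T)$-Lipschitz. Moreover $h+H_1+H_2\ge-O(T)$.

The next lemma excludes all spurious stationary points, including saddles.

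**Lemma 4.3.** Let the tables be clean, $X$ sufficiently large, and $\Gamma\eta\ge100X^2$. Suppose a point $(x,y)$ and numbers $\alpha_1,\alpha_2\in[1-\epsilon_0,1+\epsilon_0]$ and $m_c\ge0$ satisfy:

1. $\sum_{c:\,g_c(x)<-\eta/2}m_c\le1$;
2. if $g_c(x)>0$ for some $c$, then $\sum_cm_c\ge\Gamma/10$;
3. $\|\nabla h+\alpha_1\nabla H_1+\alpha_2\nabla H_2+\sum_cm_c\nabla g_c\|\le\epsilon_0$.

Then $\|y_T-Au_{v_D}\|\le C_1$. This remains true if constant links $g_c\equiv-\eta$ are added.

Giving each link to its own client yields the main theorem.

**Theorem 4.4.** There are absolute constants $c,C>0$ such that the following holds for CVaR, and for KL with any $\lambda>0$. Suppose
$$\epsilon^2\le cL\Delta,\qquad L\Delta\le G^2,\qquad d\ge C\frac{L\Delta}{\epsilon^2}\kappa_\star^4\log N,\qquad \frac NK\ge CR_\star^4B .$$
Consider a $B$-bit aggregation protocol that finds an $\epsilon$-near stationary point with probability at least $2/3$ on every instance satisfying Assumption 3.1. It uses at least $\lfloor cR_\star/\log^2(NG/\epsilon)\rfloor$ rounds.

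**Remark.** The message length affects only the required number of clients. If $B$ is any fixed polynomial in $d$, then $N/K$ polynomial in $d$ and $G/\epsilon$ suffices. In particular, even aggregating full Hessians does not beat $R_\star$.

## 5 FGDRO-Sum

The algorithm is a prox-linear method whose subproblems are solved using sums alone. Put
$$r=\frac{\epsilon}{10L},\qquad \nu=\frac{Lr^2}{100},\qquad \tau=\frac{\max\{\lambda,\nu/\log(eN)\}}{Gr},$$
and let $\mu_0$ be the power of two in $[4Lr/G,\,8Lr/G)$. At the current model $w$, client $i$ computes and keeps $a_i\in\mathbb R^d$ and $b_i\in\mathbb R$ with
$$\|a_i\|\le1,\qquad\|Ga_i-\nabla\ell_i(w)\|\le\nu/r,\qquad|Grb_i-\ell_i(w)|\le\nu.\tag{3}$$

As in [1], a scalar threshold replaces the weight vector. Define
$$f(x)=\min_s\Big\{s+\tau\sum_i\varphi\Big(\frac{a_i^\top x+b_i-s}{\tau}\Big)\Big\},\qquad f_\mu(x)=f(x)+\frac\mu2\|x\|^2,\tag{4}$$
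where $\varphi(t)=\frac1K\log(1+e^t)$ for CVaR and $\varphi(t)=e^{t-1}/N$ for KL. Let $x_\mu$ be the minimizer of $f_\mu$.

> **Algorithm 1: FGDRO-Sum**
>
> 1. Set $w=0$.
> 2. Each client computes $a_i,b_i$ at $w$. Set $x=0$.
> 3. For $\mu=2,1,\frac12,\dots,\mu_0$: set $x\leftarrow\mathrm{Solve}(\mu,x)$. If $\|x\|\ge\frac14$, set $w\leftarrow w+rx$ and return to step 2.
> 4. Output $w$.

To describe Solve, let $q_i(x)$ be the value of $\varphi''$ at the $i$-th argument in (4), with the optimal $s$. Put
$$\mathsf h(x,x')^2=\sum_i\big(\sqrt{q_i(x)}-\sqrt{q_i(x')}\big)^2,\qquad\gamma_0=\min\{\tfrac12,\tau^{2/3}\},\qquad\beta=\frac{\gamma_0^2}{\mu\tau}.$$
Let $J$ be the least positive integer with $2^J>10^4J/\gamma_0$. Let $\zeta\le2^{-J}/20$ be a sufficiently small inverse power of $\Lambda$.

Given centers $(\bar x,\bar\xi)$ and a pair $(\gamma,x)$ with $0\le\gamma\le\gamma_0$, write $\xi=(1-\gamma)\bar\xi+\gamma x$ and define
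$$\Phi_\gamma(x)=\tfrac12\|x-(1-\gamma)\bar x\|^2+\tfrac1\mu f(\xi),\qquad m(\gamma,x)^2=\frac{\gamma_0^2}{\tau^2}\|x-\bar x\|^2+\beta\,\mathsf h(\xi,\bar\xi)^2 .$$
The pair is *admissible* if $\|\nabla\Phi_\gamma(x)\|\le\zeta$, $m\le3$, and either $\gamma=\gamma_0$ or $m\ge\frac14$.

> **Algorithm 2: Solve$(\mu,x_0)$**
>
> 1. Set $\xi_0=\bar\xi_0=x_0$. Repeat steps 2–4 for $t=1,2,\dots$.
> 2. Let $\mathcal P_t=\{t-2^l:\ l\ge0,\ 2^l\text{ divides }t\}$ and $n_t=|\mathcal P_t|$. Let $(\bar x_t,\bar\xi_t)$ be the average of $(x_s,\xi_s)$ over $s\in\mathcal P_t$.
> 3. Find an admissible $(\gamma_t,x_t)$ for these centers. Set $\xi_t=(1-\gamma_t)\bar\xi_t+\gamma_tx_t$ and $\eta_t=\gamma_t/(1-\gamma_t)$.
> 4. If $\sum_{s\le t}n_s\eta_s\ge3000J$, return the average of the $\xi_s$ with weights $n_s\eta_s$.

Averaging over dyadic predecessors controls how far the client weights move at every time scale. Write $t^-=\min\mathcal P_t$.

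**Lemma 5.1.** Suppose $\mu_0\le\mu\le2$, $\|x_\mu\|\le1$ and $f_\mu(x_0)-\min f_\mu\le\mu$. Then Solve returns a point with gap at most $\mu/1000$ after $O(J/\gamma_0)$ iterations. Moreover $\sum_t\beta\,\mathsf h(\bar\xi_t,\bar\xi_{t^-})^2=O(J/\gamma_0)$.

This movement bound lets the server maintain a preconditioner at small amortized cost.

**Lemma 5.2.** Under the same hypotheses, Solve can be implemented with high probability in either of two ways:

- (a) in $\tilde O(1/\gamma_0+\beta)$ rounds of $\tilde O(d)$ bits;
- (b) in $\tilde O(1/\gamma_0)$ rounds of $\tilde O(d+\beta^4)$ bits.

**Theorem 5.3.** Under Assumption 3.1, FGDRO-Sum finds an $\epsilon$-near stationary point with probability at least $0.99$ in $\tilde O(R_\star)$ rounds.

- For CVaR, and for KL with $\lambda\le\epsilon^2/L$, messages have $\tilde O(d)$ bits.
- For KL with any $\lambda$, messages have $\tilde O(d+(G/\epsilon)^4)$ bits.

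In the stochastic setting, the number of samples per client is
$$\tilde O\Big(\frac{L\Delta}{\epsilon^2}\Big(\frac{G^2}{\epsilon^2}+\frac{\sigma LG}{\epsilon^3}\Big)+\frac{\sigma^2L^2}{\epsilon^4}\Big).$$

**Remark.** In polynomially large dimension, Theorems 4.4 and 5.3 match with $\tilde O(d)$-bit messages for both objectives. For CVaR, the sample bound also improves the $O(\epsilon^{-8})$ of [1]. For KL, [1] asks for a small gradient at the output itself. The lower bound applies to that criterion as well. With exact losses, accelerated gradient descent on $F+5L\|\cdot-w\|^2$ turns our output $w$ into a point with $\|\nabla F\|\le2\epsilon$ in $\tilde O(1+G/\sqrt{L\lambda})$ further rounds.

Finally, the linear relation between $N$ and $B$ in Theorem 4.4 cannot be weakened when $K=1$.

**Theorem 5.4.** With messages of $\tilde O(d+N(G/\epsilon)^4)$ bits, $O(L\Delta/\epsilon^2)$ rounds suffice for both objectives.

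## 6 Conclusions

In large federations, the round complexity of FGDRO under aggregation is given by (2) up to logarithmic factors. No local optimizer or randomized encoding improves it. Our lower bound needs $N/K$ to exceed the message length by a factor polynomial in $1/\epsilon$. When $K$ is a constant fraction of $N$, the upper bound still holds, but we do not claim that it is optimal.

## A Analysis of the Lower Bound

### A.1 Proof of Lemma 4.1

Fix the randomness, and pad the protocol to $D$ rounds with empty messages. Let $\Pi_r$ be the transcript of the first $r$ rounds. Let $P_j$ be the distribution in which only $E_1,\dots,E_j$ receive their planted pairs. The true distribution is $P_{D+1}$. Given $v$, the tables are independent under every $P_j$.

Let $\delta_j$ be the total variation distance between the laws of $(v,\Pi_{j-1})$ under $P_j$ and $P_{j-1}$. Then $\delta_1=0$. We claim that
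$$\delta_j\le\delta_{j-1}+\sqrt{DB/k}\qquad(2\le j\le D+1).\tag{5}$$

Say Alice holds $E_j$; the other case is symmetric. Let $\mathcal A$ be the set of her inputs that are consistent with her messages in $\Pi_{j-1}$. Messages are simultaneous, so $\mathcal A$ depends only on $\Pi_{j-2}$ and her message in round $j-1$.

Given $v$, the probability of a transcript is a product of one factor for each player. Bob's factor is the same under $P_j$ and $P_{j-1}$. Hence
$$\delta_j=\mathbb E_{P_{j-1}}(1-\rho)_+,\qquad\rho=\frac{P_j(\mathcal A\mid v)}{P_{j-1}(\mathcal A\mid v)}.$$

The distributions $P_{j-1}$ and $P_{j-2}$ differ only in one of Bob's tables. So the law of Alice's input given $(v,\Pi_{j-2})$ is the same under both, and so is the conditional law of $\rho$. Since $(1-\rho)_+\in[0,1]$,
$$\delta_j\le\delta_{j-1}+\mathbb E_{P_{j-2}}(1-\rho)_+ .$$

Under $P_{j-2}$, the pair $e=(v_{j-1},v_j)$ is uniform and independent of the tables and of $v_{\le j-2}$. Planting $e$ multiplies the density of $E_j$ by $\frac{M^2}k\sum_l\mathbf 1[E_{j,l}=e]$. Therefore $\rho=M^2\bar p(e)$, where $\bar p$ is the average over $l$ of the conditional law of $E_{j,l}$ given $(\Pi_{j-1},v_{\le j-2})$.

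Thus $\mathbb E_{P_{j-2}}(1-\rho)_+$ is the expected total variation distance of $\bar p$ from uniform. By convexity, Pinsker's inequality and the independence of the entries, this is at most
$$\Big(\frac1{2k}\sum_lI(E_{j,l};\Pi_{j-1}\mid v_{\le j-2})\Big)^{1/2}\le\Big(\frac{H(\Pi_{j-1})}{2k}\Big)^{1/2}\le\sqrt{DB/k}.$$

This proves (5), so $\delta_j\le1/20$ for all $j$. The laws of $(v,\Pi_{D-1})$ under $P_{D+1}$ and $P_{D-1}$ are therefore within $\delta_D+\delta_{D+1}\le0.1$. Under $P_{D-1}$, the label $v_D$ is uniform and independent of the transcript. ∎

### A.2 Proof of Lemma 4.2

Let $b_i=\prod_{j<i}\cos\theta_j$. Consider the unit vector $s(\theta)=(b_1\sin\theta_1,\dots,b_T\sin\theta_T,b_{T+1})$, so that $\pi_i=s_i^2$.

We have $\partial_is=b_ie_i$, where the vectors $e_i$ are orthonormal and $e_i$ depends only on $\theta_{\ge i}$. Also $\|\partial_i^2s\|\le1$. Finally $\|\nabla b_i\|\le1$, because $|\partial_jb_i|\le|s_j|$. For any direction $a$ it follows that $\|Ds[a]\|\le\|a\|$ and
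$$\|D^2s[a,a]\|=\Big\|\sum_ia_i^2\partial_i^2s+2\sum_ia_i\langle\nabla b_i,a\rangle e_i\Big\|\le3\|a\|^2 .$$

Along any unit direction in $y$, Cauchy–Schwarz now gives $\|D\pi\|_1=O(1/A)$ and $\|D^2\pi\|_1=O(1)$. Also $\|\pi\|_1\le1$.

Since $|Q_i|\le279A$ and $\|\nabla_yQ_i\|\le93$, the product rule bounds $\|\nabla_yQ\|$ independently of $X$. For fixed $X$, the first two derivatives of every $Q_i$ are uniformly bounded, so the same holds for $Q$.

Each $\Psi_a$ is $O(1)$-smooth and $\sqrt5A$-Lipschitz, and its gradient vanishes outside its well. The wells are disjoint and different stages use different variables. This gives the smoothness and Lipschitz bounds, and the values at the origin are immediate.

For the lower bound, at most one $\Psi_a(y_i)$ is nonzero, and its coefficient in $H_1+H_2$ is at least $-1$. Moreover
$$\Omega_A(y_i)-\Psi_a(y_i)\ge\Omega_A(y_i)-A\|y_i\|\ge-A^2/2 .$$
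Together with $|Q|\le279A$, this proves the claim. ∎

### A.3 Proof of Lemma 4.3

**Step 1: every stage is latched or open.** Suppose $y_i$ lies in well $a$, and put $\chi=1-\mathbf 1[a\in S_{1,i}]-\mathbf 1[a\in S_{2,i}]$. If $y_i$ lies in no well, put $\chi=0$. By cleanness, $\chi=-1$ exactly in the well of $v_{i\kappa}$. The $y_i$-block of condition 3 gives
$$\mathrm{cl}_A(y_i)+\chi\nabla\Psi_a(y_i)=f_i,\qquad\|f_i-\nabla_{y_i}Q\|\le(\sqrt5A+1)\epsilon_0\le0.04.\tag{6}$$
In particular $\|f_i\|\le C_1$.

Inside a well, write $y_i=qu_a+y^\perp$ with $y^\perp\perp u_a$, and put $R=\sqrt{1+4\|y^\perp\|^2}$. Then $q>R$ and
$$\nabla\Psi_a=\psi'(q-R)\,(u_a-4y^\perp/R),$$
so $\langle\nabla\Psi_a,y_i\rangle\ge0$. If $\chi\ge0$, taking the inner product of (6) with $y_i$ gives $\|y_i\|\le C_1$.

If $\chi=-1$, write $\mathrm{cl}_A(y_i)=\varsigma y_i$. The two components of (6) are
$$\varsigma q-\psi'=\langle f_i,u_a\rangle,\qquad(\varsigma+4\psi'/R)\,y^\perp=f_i^\perp .$$
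They give $\|\varsigma y_i\|\le A+2C_1<2A$. Hence $\varsigma=1$ and $\|y^\perp\|\le\|f_i^\perp\|$. There are two possibilities.

- If $\psi'=A$, then $\|y_i-Au_{v_{i\kappa}}\|\le C_1$. We call such a stage *latched*.
- Otherwise $\psi'=2(q-R)$, so
$$q=2R-\langle f_i,u_a\rangle.\tag{7}$$

Thus every stage that is not latched has $\|y_i\|\le C_2:=2+6C_1$. We call it *open*.

Suppose that some stage is open, and let $i$ be the first. For large $X$ we have $\|y_j\|>A/2$ for $j<i$ and $\|y_i\|<A/4$. So $Q=Q_i$ in a neighborhood of the point.

**Step 2: no link is violated.** For large $X$,
$$\|\nabla_xQ\|\le(A+C_1+30C_2)/X\le X+1.$$
Let $\mathcal N=\{c:g_c(x)\ge-\eta/2\}$. Since $\|\nabla g_c\|\le\sqrt2$, conditions 1 and 3 give
$$\mathrm{cl}_X(x)+\sum_{c\in\mathcal N}m_c\nabla g_c=\nabla_xQ+e,\qquad\|e\|\le2.\tag{8}$$
For $c\in\mathcal N$ we have $\langle\nabla g_c,x\rangle\ge\eta/2$. Taking the inner product of (8) with $x$ gives
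$$\|\mathrm{cl}_X(x)\|\,\|x\|+\frac\eta2\sum_{c\in\mathcal N}m_c\le(X+3)\|x\|.$$
Hence $\|x\|\le X+3<2X$ and $\sum_cm_c\le8X^2/\eta+1<\Gamma/10$. By condition 2, $g_c(x)\le0$ for every $c$.

Every clipping map in (8) and in $Q_i$ is now locally the identity. Let $\mathbf b$ be the unit vector with $u_{v_{(i-1)\kappa}}$ in block $(i,0)$ and zero elsewhere. Then (8) becomes
$$x+\sum_{c\in\mathcal N}m_c\nabla g_c=X\mathbf b+e',\qquad\|e'\|\le3.\tag{9}$$

**Step 3: $x$ follows the planted path.** Let $\xi$ have the block $\xi_t=u_{v_{(i-1)\kappa+t}}/(\sqrt\kappa\,\omega_t)$ in position $(i,t)$, and zero in the other stages. Then $\|\xi\|^2=3-1/\kappa$. Put $x^\circ=X\xi/\|\xi\|^2$.

Planted links equal $-\eta$ at $x^\circ$. By cleanness and near-orthogonality, every link is at most $-\eta/2$ there. Let $g_1,\dots,g_\kappa$ be the planted links of stage $i$. Comparing blocks shows that
$$X\mathbf b-x^\circ=\sum_{t=1}^\kappa n_t\nabla g_t,\qquad n_t=\sqrt\kappa\,X\,\frac{\sum_{l\ge t}\|\xi_l\|^2}{\|\xi\|^2}\in[0,\sqrt\kappa X].$$
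Substitute this in (9) and take the inner product with $x-x^\circ$:
$$\|x-x^\circ\|^2=\langle e',x-x^\circ\rangle-\sum_{c\in\mathcal N}m_c\big(g_c(x)-g_c(x^\circ)\big)+\sum_tn_t\big(g_t(x)+\eta\big).$$
The first sum is nonnegative. The second is at most $\kappa^{3/2}X\eta=X$. Hence $\|x-x^\circ\|\le3+\sqrt X$.

**Step 4: the stage cannot be open.** We have $\nabla_{y_i}Q=30x_{i,\kappa}/X$. For large $X$, Step 3 and (6) give
$$\|f_i-b\,u_{v_{i\kappa}}\|\le0.1,\qquad b=30/\|\xi\|^2\in[10,12].$$
Each value of $\chi$ now gives a contradiction.

- If $\chi=0$, then $y_i=f_i$. This point lies in the well of $v_{i\kappa}$, where $\chi=-1$.
- If $\chi=1$, the $u_a$-component of (6) gives $1<q+\psi'=\langle f_i,u_a\rangle<1$.
- If $\chi=-1$, then $\|y^\perp\|\le0.1$ and $R\le1.02$. Equation (7) gives $q<0$.

So every stage is latched, including stage $T$. ∎

### A.4 Proof of Theorem 4.4

We first work in normalized units, with KL parameter $\bar\lambda$ (zero for CVaR). Add two scalar variables $z_1,z_2$ and define
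$$\ell^{0}=h+z_1+z_2,\qquad\ell^{s}=\ell^{0}+3(H_s-z_s)\quad(s=1,2),\qquad\ell^{c}=\ell^{0}+\Gamma g_c .$$
The mean of $\ell^0,\ell^1,\ell^2$ is $h+H_1+H_2$.

**Instance I.** Suppose that
$$\Gamma\eta\ge100X^2+2\bar\lambda\log(N\Gamma).\tag{10}$$
Give each of the $3+Dk$ losses to $K$ clients. Give each remaining client the loss of a constant link $g_c\equiv-\eta$. For CVaR, $F$ is then the maximum of the losses.

By Lemma 4.2, every loss is $\bar L$-smooth with $\bar L=O(1)$, and is $O(\Gamma+\sqrt T)$-Lipschitz. For CVaR, $F(0)=0$ and $F\ge h+H_1+H_2$. For KL, put $\bar F=F+\bar\lambda\log(N/3)$. Jensen's inequality gives $\bar F\ge h+H_1+H_2$, and (10) gives $\bar F(0)\le\bar\lambda Ne^{-\Gamma\eta/\bar\lambda}\le1$. In both cases the initial gap is $O(T)$.

Take a subgradient of $F$ with norm at most $\epsilon_0$. It is a convex combination of the loss gradients, with weights $p_0,p_1,p_2,(p_c)$. These are supported on maximal losses for CVaR and are the softmax weights for KL. We check the hypotheses of Lemma 4.3 with $\alpha_s=3p_s$ and $m_c=\Gamma p_c$.

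- The $z_s$-component is $1-3p_s$, so $|\alpha_s-1|\le\epsilon_0$. The $(x,y)$-component gives condition 3.
- A link with $g_c<-\eta/2$ has weight zero for CVaR. For KL its weight is at most $e^{-\Gamma\eta/(2\bar\lambda)}\le1/(N\Gamma)$. This gives condition 1.
- If some $g_c>0$, then $p_0\le\sum_cp_c$. Hence $\sum_cp_c\ge(1-2\epsilon_0)/6\ge0.1$, which is condition 2.

**Instance II (KL with large $\lambda$).** Take $\kappa=2$, $\Gamma=100X^2/\eta$ and $\vartheta=\Gamma\eta/(2\log(2\Gamma Dk))$. Add to $H_s$ the nonnegative term
$$\vartheta\log\Big(1+\sum_ce^{\Gamma g_c/\vartheta}\Big),$$
where $c$ ranges over links from even tables for $s=1$ and from odd tables for $s=2$.

Split the clients into three nearly equal groups with losses $\ell^0,\ell^1,\ell^2$. Subtract $\bar\lambda\log(3N'/N)$ from the loss of a group of size $N'$. Then $F=\bar\lambda\log(\frac13\sum_{s=0}^2e^{\ell^s/\bar\lambda})$.

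The losses are $O(\sqrt T)$-Lipschitz and $\bar L$-smooth with $\bar L=O(\log N)$. The added terms are $O(1)$ at the origin, so the gap is again $O(T)$.

At a point with $\|\nabla F\|\le\epsilon_0$, put $\alpha_s=3p_s$ as before. Let $m_c$ be $\alpha_s\Gamma$ times the weight of $c$ in its inner softmax. Condition 3 holds as before, and the choice of $\vartheta$ gives condition 1. If some $g_c>0$, the links in its softmax have total weight at least $\frac12$, which gives condition 2.

In either instance, every $\epsilon_0$-stationary point satisfies $\|y_T-Au_{v_D}\|\le C_1$ when the tables are clean.

**Scaling.** Assume $\bar L\ge1$, and replace each loss $\ell$ by
$$w\mapsto\frac{\bar L\epsilon^2}{\epsilon_0^2L}\,\ell\Big(\frac{\epsilon_0L}{\bar L\epsilon}\,w\Big),\qquad\text{so that}\qquad\bar\lambda=\frac{\epsilon_0^2L\lambda}{\bar L\epsilon^2}.$$
The new losses are $L$-smooth, and gradients are multiplied by $\epsilon/\epsilon_0$.

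For a small constant $c'$, take $T=\lfloor c'L\Delta/(\bar L\epsilon^2)\rfloor$. If (10) holds with $\Gamma=c'G/\epsilon$ for some even $\kappa\ge2$, use Instance I with the largest such $\kappa$. For CVaR this is always the case. Otherwise $\kappa_\star=O(\log^{2/3}(NG/\epsilon))$, and we use Instance II. If $T=0$ there, the claimed bound is zero.

Since $L\Delta\le G^2$, Assumption 3.1 holds. Moreover
$$cR_\star/\log^2(NG/\epsilon)\le D=O(R_\star).$$
The construction needs $O(KD^4B)$ clients and $O(T\kappa^4\log N)$ dimensions, which the hypotheses provide.

**Reduction.** Each client's loss depends only on Alice's tables or only on Bob's. They can therefore simulate one aggregation round by exchanging their two partial sums.

In normalized units, an $\epsilon$-near stationary output lies within distance 1 of an $\epsilon_0$-stationary point. For clean tables its block $y_T$ is within $C_1+1$ of $Au_{v_D}$, which determines $v_D$. So they recover $v_D$ with probability at least $\frac23-0.02$. By Lemma 4.1, this takes at least $D$ rounds. ∎

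## B Analysis of FGDRO-Sum

### B.1 Lemmas

Write $C(x)=\tau\nabla^2f(x)$ and $D_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$.

**Lemma B.1.** The function $f$ is convex and 1-Lipschitz, and $\operatorname{tr}C(x)\le1$. For all $x,x'$:

1. $\log q_i$ is $(2/\tau)$-Lipschitz, and $C(x')\preceq e^{2\|x-x'\|/\tau}C(x)$;
2. $\mathsf h(x,x')^2\le2D_f(x',x)/\tau$;
3. for $0<\delta\le1$ there is $E\succeq0$ with $C(x')\preceq(1+\delta)C(x)+E$ and $\operatorname{tr}E\le8\,\mathsf h(x,x')^2/\delta$.

*Proof.* Let $t_i$ be the arguments in (4) at the optimal $s$, and put $p_i=\varphi'(t_i)$. Then $\sum_ip_i=1$ and $q_i\le p_i$. Differentiating gives
$$\nabla f=\sum_ip_ia_i,\qquad\nabla s=\bar a:=\frac{\sum_iq_ia_i}{\sum_iq_i},\qquad C=\sum_iq_i(a_i-\bar a)(a_i-\bar a)^\top.\tag{11}$$
Replacing $\bar a$ by any other vector can only increase the last matrix. This gives the trace bound. It also gives claim 1, since $t_i$ is $(2/\tau)$-Lipschitz and $|\varphi'''|\le\varphi''$.

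For claim 2, the identity $\sum_ip_i=1$ gives $D_f(x',x)=\tau\sum_iD_\varphi(t_i',t_i)$. For KL, the sum is a relative entropy, which is at least $\mathsf h^2$. For CVaR, put $y=Kp_i$ and $y'=Kp_i'$. Then $KD_\varphi(t_i',t_i)$ is a binary relative entropy, so it is at least
$$(\sqrt y-\sqrt{y'})^2+(\sqrt{1-y}-\sqrt{1-y'})^2\ge\tfrac12\big(\sqrt{y(1-y)}-\sqrt{y'(1-y')}\big)^2 .$$
Since $Kq_i=y(1-y)$, the claim follows.

For claim 3, center $C(x')$ at $\bar a(x)$. Then use $\|a_i-\bar a\|\le2$ and $q_i'\le(1+\delta)q_i+\frac2\delta(\sqrt{q_i'}-\sqrt{q_i})^2$. ∎

Write $P\approx_aH$ if $e^{-a}P\preceq H\preceq e^aP$.

**Lemma B.2.** Let $H\succeq I$, let $P\succeq I/3$ be known, and let $0\le a\le1$ and $0<\delta\le\frac12$. Suppose that $H\preceq e^aP+E$ and $P\preceq e^aH+E$ for some $E\succeq0$. Then $\tilde O((1+\operatorname{tr}E)/\delta^2)$ products with $H$ suffice, with high probability, to compute $P'\approx_{a+2\delta}H$.

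*Proof.* Put $Y=P^{-1/2}HP^{-1/2}$. Maintain a matrix $U$ with orthonormal columns, initially empty, and store $YU$. Let
$$Z=YU(U^\top YU)^{-1}U^\top Y,\qquad S=Y-Z .$$
Both matrices are positive semidefinite, and $SU=0$.

From a random start, $\tilde O(1/\delta)$ power iterations on a positive semidefinite matrix give a Rayleigh quotient within relative error $\delta/1000$ of the top eigenvalue, with high probability [22]. Apply this on $U^\perp$, first to $S$ and then, if no large quotient is found, to $9I-S$. There are two outcomes.

- We find a unit vector $v\perp U$ with $v^\top Sv\notin[e^{-a-\delta},e^{a+\delta}]$. We append it to $U$ and repeat.
- The spectrum of $S$ on $U^\perp$ lies in $[e^{-a-2\delta},e^{a+2\delta}]$. Then $P'=P^{1/2}(Z+I-UU^\top)P^{1/2}$ is as required.

It remains to count the appended vectors. If $v^\top Sv>e^{a+\delta}$, then $v^\top Yv>e^{a+\delta}$, so $v^\top P^{-1/2}EP^{-1/2}v\ge\delta$. These vectors are orthonormal, so there are at most $3\operatorname{tr}E/\delta$ of them.

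If $v^\top Sv<e^{-a-\delta}$, put $v'=v-U(U^\top YU)^{-1}U^\top Yv$. Then $\|v'\|\ge1$, $v'^\top Yv'=v^\top Sv$ and $U^\top Yv'=0$. Let $z$ be $P^{-1/2}v'$ scaled so that $z^\top Hz=1$. Then $z^\top Pz>e^{a+\delta}$, so $z^\top Ez\ge\delta$. Every earlier $v'$ lies in the span of $U$, so the vectors $z$ are $H$-orthonormal. There are at most $\operatorname{tr}(H^{-1}E)/\delta\le\operatorname{tr}E/\delta$ of them. ∎

### B.2 Proof of Lemma 5.1

Define
$$W_t=\tfrac12\|x_t-x_\mu\|^2+\frac{f_\mu(\xi_t)-f_\mu(x_\mu)}\mu,\qquad V_{s,t}=\tfrac12\|x_s-x_t\|^2+\frac{D_f(\xi_s,\xi_t)}\mu .$$
Strong convexity gives $W_0\le2$. With $g=\nabla f(\xi_t)/\mu$, expanding around $(x_t,\xi_t)$ gives
$$W_s-W_t-V_{s,t}\ge\langle x_s-x_t,\,x_t-x_\mu\rangle+\langle\xi_s-\xi_t,\,g+\xi_t\rangle.\tag{12}$$

The definition of $\xi_t$ and admissibility give
$$\bar\xi_t-\xi_t=\eta_t(\xi_t-x_t),\qquad\bar x_t-x_t=\eta_t(x_t+g)+e_t,\qquad\|e_t\|\le2\zeta .$$
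Average the right side of (12) over $s\in\mathcal P_t$. Apart from the $e_t$ term, the result is $\eta_t$ times
$$\langle g,\xi_t-x_\mu\rangle+\tfrac12\|\xi_t\|^2-\tfrac12\|x_\mu\|^2+\tfrac12\|x_t-x_\mu\|^2+\tfrac12\|x_t-\xi_t\|^2 .$$
By convexity of $f$, this is at least $W_t$. Hence
$$n_t\eta_tW_t+\sum_{s\in\mathcal P_t}V_{s,t}\le\sum_{s\in\mathcal P_t}(W_s-W_t)+2n_t\zeta(1+W_t).\tag{13}$$

In particular $(1-2\zeta)(1+W_t)\le1+\max_{s<t}W_s$, so $W_t\le3$ for $t<2^J$.

Sum (13) over $t\le t_1$, where $t_1<2^J$. For each $l<J$, the differences along $0,2^l,2\cdot2^l,\dots$ telescope to at most $W_0$. Since $\sum_{t\le t_1}n_t\le2t_1$, the error terms add up to at most 1. Therefore
$$\sum_tn_t\eta_tW_t+\sum_t\sum_{s\in\mathcal P_t}V_{s,t}\le2J+1\le3J.\tag{14}$$

The quantity $V_{s,t}$ is convex in $(x_s,\xi_s)$. Together with Lemma B.1(2) and $\gamma_0^2/\tau^2\le1/\gamma_0$, this gives
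$$m(\gamma_t,x_t)^2\le\frac2{\gamma_0}\cdot\frac1{n_t}\sum_{s\in\mathcal P_t}V_{s,t},\qquad\beta\,\mathsf h(\xi_t,\xi_{t^-})^2\le\frac2{\gamma_0}V_{t^-,t}.\tag{15}$$

So at most $96J/\gamma_0$ steps have $m\ge\frac14$. At most $3000J/\gamma_0+1$ steps have $\gamma_t=\gamma_0$ before the method stops. It therefore stops within $3100J/\gamma_0<2^J$ steps. By (14) and convexity, the output has gap at most $\mu\cdot3J/(3000J)=\mu/1000$.

Finally, the triangle inequality and $m\le3$ give
$$\sqrt\beta\,\mathsf h(\bar\xi_t,\bar\xi_{t^-})\le6+\sqrt\beta\,\mathsf h(\xi_t,\xi_{t^-}).$$
Squaring, summing and using (14) and (15) proves the movement bound. ∎

### B.3 Proof of Lemma 5.2

**Primitives.** At any public point, bisection on $s$ makes $\sum_ip_i$ exponentially close to 1 in $\tilde O(1)$ rounds. By monotonicity in $s$, this determines $p$ and $q$ to the same accuracy in $\ell_1$. By (11), a constant number of further sums gives $\nabla f$, a product $Cv$, or a distance $\mathsf h$. If $\sum_iq_i$ is below the working accuracy, we take $C=0$. We first treat these primitives as exact and discuss rounding at the end.

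**Finding an admissible pair.** Put $H(\xi)=I+\beta C(\xi)$, and suppose that $P\approx_1H(\bar\xi)$ is available. Let $x^\gamma$ minimize $\Phi_\gamma$, and put $m_\gamma=m(\gamma,x^\gamma)$. With $\omega=\gamma^2/\gamma_0^2$,
$$\nabla^2\Phi_\gamma(x)=I+\omega\beta C(\xi).$$

Suppose $m_\gamma\le1$. Then $x^\gamma$ lies in the ball $\mathcal B$ of radius $\tau/\gamma_0$ around $\bar x$. By Lemma B.1(1), the Hessian on $\mathcal B$ is within a factor $e^4$ of its value at $x^\gamma$. By Lemma B.1(3) with $\delta=1$, that value is within a factor 10 of $I+\omega\beta C(\bar\xi)$.

So throughout $\mathcal B$, the Hessian is within a constant factor of $P_\gamma=(1-\omega)I+\omega P$. Projected gradient descent on $\mathcal B$ in the $P_\gamma$-norm therefore converges at a constant linear rate.

A *trial* at $\gamma$ runs $\tilde O(1)$ such steps. It *succeeds* if the final point has $\|\nabla\Phi_\gamma\|\le\zeta/2$ and $m\le2$. Every $\gamma$ with $m_\gamma\le1$ succeeds.

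If the trial at $\gamma_0$ succeeds, accept it. Otherwise bisect on $[0,\gamma_0]$. Accept a successful trial with $m\ge\frac13$. Move the lower endpoint after any other success, and move the upper endpoint after a failure.

The lower endpoint always has $m_\gamma<0.4$, since $m_0=0$ and $\zeta$ is small. The upper endpoint always has $m_\gamma>1$. The function $\Phi_\gamma$ is 1-strongly convex, and the centers are bounded because $W_t\le3$. Hence $x^\gamma$ and $m_\gamma$ are $\mathrm{poly}(\Lambda)$-Lipschitz in $\gamma$. The bisection therefore ends after $O(\log\Lambda)$ trials.

**Implementation (a).** Let $\delta=1/(5J)$. Apply Lemma B.2 with $P=I$, $a=0$ and $E=\beta C(\bar\xi_0)$. This gives $P_0\approx_{2\delta}H(\bar\xi_0)$ using $\tilde O(1+\beta)$ products.

For $t\ge1$, compute $P_t$ from $P_{t^-}\approx_aH(\bar\xi_{t^-})$. Lemma B.1(3), applied in both directions, gives the hypotheses of Lemma B.2 with exponent $a+\delta$ and
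$$\operatorname{tr}E=O\big(\beta\,\mathsf h(\bar\xi_t,\bar\xi_{t^-})^2/\delta\big).$$
We obtain $P_t\approx_{a+3\delta}H(\bar\xi_t)$.

The map $t\mapsto t^-$ clears the lowest nonzero bit of $t$, so it reaches 0 within $J$ steps. The exponent therefore never exceeds $(3J+2)\delta\le1$. By Lemma 5.1, the total cost is $\tilde O(\beta+1/\gamma_0)$.

**Implementation (b).** Take $P=H(\bar\xi)$ without forming it. By bisection on the multiplier of the ball constraint, each projected step reduces to $\tilde O(1)$ systems $(I+\beta'C)z=g$, where $C=C(\bar\xi)$ and $0\le\beta'\le\beta$.

Let $k=\lceil16\beta^2\rceil$. Let $S\in\mathbb R^{d\times k}$ be a shared matrix with independent entries $\pm k^{-1/2}$. Aggregate $S^\top CS$, which takes $\tilde O(k^2)$ bits. The matrix
$$Z=(I+\beta'SS^\top C)^{-1}=I-\beta'S(I+\beta'S^\top CS)^{-1}S^\top C$$
can then be applied using one product with $C$.

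Iterate $z\leftarrow z+Z(g-(I+\beta'C)z)$. The error evolves as $e^+=\beta'Z(SS^\top-I)Ce$. Since
$$C^{1/2}Z=(I+\beta'C^{1/2}SS^\top C^{1/2})^{-1}C^{1/2},$$
we obtain
$$\|C^{1/2}e^+\|\le\beta\,\|C^{1/2}(SS^\top-I)C^{1/2}\|_F\,\|C^{1/2}e\|,\qquad\|e^+\|\le\mathrm{poly}(\Lambda)\,\|C^{1/2}e\|.$$

The squared Frobenius norm has expectation at most $((\operatorname{tr}C)^2+\|C\|_F^2)/k\le2/k$. By Markov's inequality, the contraction factor is at most $\frac12$ with probability at least $\frac12$. Success can be checked from the residual, so $\tilde O(1)$ independent attempts suffice.

**Rounding.** A trial, a linear solve and a run of the power method each consist of $\tilde O(1)$ successive operations. Each operation amplifies errors by at most $\mathrm{poly}(\Lambda)$, and all our tests have inverse-polynomial slack. In Lemma B.2, the matrix $Z$ is recomputed from the stored products, so errors do not compound as $U$ grows. Errors across iterations of Solve are covered by $\zeta$ in (13). Hence $\tilde O(1)$ bits per transmitted number suffice. ∎

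### B.4 Proof of Theorem 5.3

**Model error.** For CVaR, (4) adds a binary entropy term to the maximization in (1). That term lies between $0$ and $\tau\log(eN/K)$. For KL, (4) is the softmax at temperature $\tau$. If $Gr\tau>\lambda$, raising the temperature to $Gr\tau$ changes $F$ by at most $\nu$.

The objective is 1-Lipschitz in the loss vector for the maximum norm. So (3) gives, for $\|x\|\le1$,
$$|F(w+rx)-Grf(x)|\le\tfrac12Lr^2\|x\|^2+3\nu.\tag{16}$$

**The calls to Solve are valid.** For $\mu=2$, the Lipschitz bound on $f$ gives $\|x_\mu\|\le\frac12$ and an initial gap of at most $\frac14$.

A call returns $x$ with $\|x-x_\mu\|\le0.045$. If $\|x\|<\frac14$, then $\|x_\mu\|\le0.3$. Monotonicity of $\nabla f$ gives $\langle2x_\mu-x_{\mu/2},\,x_\mu-x_{\mu/2}\rangle\le0$, so $\|x_{\mu/2}\|\le2\|x_\mu\|\le0.6$. Moreover
$$f_{\mu/2}(x)\le f_\mu(x)\le f_\mu(x_{\mu/2})+\frac\mu{1000}\le\min f_{\mu/2}+\frac\mu2 .$$
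By induction every call is valid, and every returned point has norm below 1.

**Descent.** Suppose $\|x\|\ge\frac14$. Use $f_\mu(x)\le f(0)+\mu/1000$, the bound $Gr\mu\ge4Lr^2$, and (16). They give
$$F(w+rx)-F(w)\le Lr^2\big(-\tfrac32\|x\|^2+0.004+0.06\big)\le-\frac{Lr^2}{40}.$$
So there are $O(L\Delta/\epsilon^2)$ outer iterations.

**Output.** At termination $\|x_{\mu_0}\|\le0.3$ and $\nabla f(x_{\mu_0})=-\mu_0x_{\mu_0}$. For $\|x\|=1$, convexity of $f$, the bound $Gr\mu_0<8Lr^2$ and (16) give
$$F(w+rx)\ge F(w+rx_{\mu_0})-3.8Lr^2 .$$
So the function $F(w+rx)+5Lr^2\|x\|^2$ is larger on the unit sphere than at $x_{\mu_0}$. It therefore has a local minimizer $x'$ in the open unit ball. The point $w'=w+rx'$ satisfies $\|w'-w\|\le r$ and $\mathrm{dist}(0,\partial F(w'))\le10Lr=\epsilon$.

**Rounds.** Each outer iteration calls Solve $O(\log\Lambda)$ times. We have $1/\gamma_0=\tilde O(\kappa_\star)$ and $\beta\le\gamma_0^{1/2}/\mu_0=O(G/\epsilon)$. So Lemma 5.2(b) gives the claim for every $\lambda$. If $\lambda\le\epsilon^2/L$, then $\tau=O(\mu_0)$ and $\beta=O(\mu_0^{-2/3})=O(\kappa_\star)$. In that case Lemma 5.2(a) gives the same number of rounds with $\tilde O(d)$ bits.

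**Samples.** We use recursive estimates, as in [10]. The mean of $\tilde O(G^2/\epsilon^2)$ sample gradients gives $a_i$.

Every $q=1+\lfloor\sigma/(Gr)\rfloor$ outer iterations, the client estimates $\ell_i(w)$ by a median of means of $\tilde O(1+\sigma^2/\nu^2)$ samples. In the other iterations it adds the mean of $\tilde O(qG^2r^2/\nu^2)$ fresh differences $\ell(w_{\rm new};z)-\ell(w_{\rm old};z)$. Each difference is at most $Gr$ in absolute value. By Azuma's inequality, (3) holds with high probability.

Adding these costs gives the stated sample bound. A union bound over the clients and all subroutine calls completes the proof. ∎

### B.5 Proof of Theorem 5.4

We replace Solve in Algorithm 1. Each client writes $b_i$ and a shared random projection of $a_i$ in its own slot of the message. Let $\delta=\mu_0^2/4000$. By the Johnson–Lindenstrauss lemma, $\tilde O(\delta^{-2})$ coordinates determine all inner products $\langle a_i,a_j\rangle$ within $\delta$, with high probability.

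By (11), $x_\mu$ has the form $\sum_ic_ia_i$ with $\|c\|_1\le1/\mu$. For every such $c$, the server can evaluate $f_\mu(\sum_ic_ia_i)$ within $3\delta/(2\mu)$. Minimizing this estimate gives coefficients with gap at most $3\delta/\mu<\mu/1000$.

One more round aggregates the vectors $\sum_ic_ia_i$ for all values of $\mu$. Each outer iteration thus takes two rounds, and the analysis in Section B.4 applies unchanged. ∎
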